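# A direct proof of the lifted inequalities for concave utility maximization with a knapsack constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Ahmed obtained a family of lifted inequalities for the set $P=\{(w,x)\in\mathbb R\times\{0,1\}^n : w\le f(a'x+d),\ b'x\le B\}$, where $f:\mathbb R\to\mathbb R$ is concave and $a,b$ are nonnegative. We prove their validity theorem in a few lines from the definition of concavity, with no lifting theory. The same argument allows each lifted variable its own cardinality bound. For strictly concave, differentiable $f$, we also give an explicit formula for the coefficients, which replaces the original greedy and Lagrangian analyses. It produces a whole inequality in $O(n\log n)$ operations, counting an evaluation of $f$, $f'$ or $(f')^{-1}$ as one operation.

*Keywords:* Concave utility, knapsack constraint, valid inequalities, submodularity, lifting.

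## 1 Introduction

Suppose that items from $N=\{1,\dots,n\}$ are to be chosen within a budget so as to maximize an expected utility over finitely many scenarios. Once the utility in each scenario is represented by a variable, every scenario contributes a set

$$P=\left\{(w,x)\in\mathbb R\times\{0,1\}^N : w\le f(a'x+d),\ b'x\le B\right\},\tag{1}$$

where $f:\mathbb R\to\mathbb R$ is concave, $a,b\in\mathbb R^N_+$, $d\in\mathbb R$ and $B>0$. Linear inequalities valid for $P$ serve as cutting planes for the original problem.

Since $f(a'x+d)$ is submodular in $x$, the inequalities of Nemhauser and Wolsey [6] apply to $P$. Ahmed and Atamtürk [1] strengthened them by lifting, in the absence of the knapsack constraint. Yu and Ahmed [9] brought that constraint into the lifting problem. Their main result is that the resulting inequalities are valid [9, Theorem 6], and they show that these can be computed in polynomial time [9, Corollary 14]. Later, Shi, Prokopyev and Zeng [7] proved that the exact lifting functions of [1] are subadditive and treated disjoint cardinality constraints. Li, Wang, Chen and Dai [5] considered bounded integer variables. Both later papers also work through sequence independent lifting, and we know of no simpler proof of the results of [9] than the original one.

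The validity proof in [9] is short but rests on several outside results. It starts from an inequality of [6], relaxes the lifting problem twice, and shows that the relaxed value function is concave. It then invokes a subadditivity criterion [3] and the theorem on sequence independent lifting [2, 8]. The computation of the coefficients takes seven lemmas and two algorithms. One algorithm handles integral optima by exchange arguments, and the other handles fractional optima by enumerating Lagrange multipliers.

This note gives self-contained proofs of both results. For validity, we take a point of $P$ and write down, for each lifted variable equal to one, a feasible solution of the problem defining its coefficient. Adding the objective values gives the inequality. For the computation, one comparison of $f$ with a chord reduces that problem to a single variable, and integral optima, fractional optima and ties are all covered together.

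The elementary ingredients have precedents. Our convex combination is the one behind the classical fact that a concave function on $\mathbb R_+$ that is nonnegative at zero is subadditive [3]. We apply it to solutions rather than to a value function. Sets of consecutive items appear in [9, Lemma 3] as optima of the integer lifting problem. The chord comparison is the classical sign-change argument for convex functions (cf. Karlin and Novikoff [4]). None of these results is assumed below.

## 2 Valid inequalities without lifting

Replacing $f$ by $f(\cdot+d)$, we take $d=0$, as the formulas of [9] implicitly do. We write $v(T)=\sum_{i\in T}v_i$. Fix $S\subseteq N$, and put

$$A=a(S),\qquad \rho_i=f(A)-f(A-a_i)\quad(i\in S).$$

For $y\in\mathbb R^S$ and $\delta\in\mathbb R$, let

$$E(y,\delta)=f\Big(\sum_{i\in S}a_iy_i+\delta\Big)-f(A)+\sum_{i\in S}\rho_i(1-y_i).$$

This function is concave in $(y,\delta)$. For an integer $k\ge0$, the function $\gamma$ of [9] is

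$$\gamma(\delta,k)=\max_{y\in K_k}E(y,\delta),\qquad K_k=\{y\in[0,1]^S : y(S)\le k\}.\tag{2}$$

It is nondecreasing in $k$. The cardinalities used in [9] are

$$k(b_j,S)=\max\{|T| : T\subseteq S,\ b(T)+b_j\le B\},\qquad k_1=\max_{j\in N\setminus S}k(b_j,S),$$

$$k_2=\min\{k : \gamma(0,k)\ge0\},\qquad k_0=\max\{k_1,k_2\},$$

where we read a maximum over the empty set as $0$. The all-one vector has $E(\mathbf 1,0)=0$, so $k_2$ exists and is at most $|S|$. For $j\in N\setminus S$ we also set

$$\kappa_j=\max\{k(b_j,S),k_2\}\le k_0.$$

### 2.1 Validity

**Theorem 1.** *Let $f:\mathbb R\to\mathbb R$ be concave and $a,b\in\mathbb R^N_+$. For every $S\subseteq N$, all points of $P$ satisfy*

$$w\le f(A)-\sum_{i\in S}\rho_i(1-x_i)+\sum_{j\in N\setminus S}\gamma(a_j,\kappa_j)\,x_j.\tag{3}$$

*Since $\gamma(a_j,\kappa_j)\le\gamma(a_j,k_0)$, they also satisfy the inequality of [9, Theorem 6],*

$$w\le f(A)-\sum_{i\in S}\rho_i(1-x_i)+\sum_{j\in N\setminus S}\gamma(a_j,k_0)\,x_j.\tag{4}$$

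*Proof.* Take $(w,x)\in P$. Let $y$ be the restriction of $x$ to $S$, let $U=\{j\in N\setminus S : x_j=1\}$, and let $\delta=a(U)$. As $w\le f(a'x)$, it suffices to show that $E(y,\delta)\le\sum_{j\in U}\gamma(a_j,\kappa_j)$.

Suppose $U\ne\emptyset$. Let $\theta_j=a_j/\delta$ for $j\in U$, or $\theta_j=1/|U|$ if $\delta=0$. Choose $y^0\in K_{k_2}$ with $E(y^0,0)\ge0$. For each $j\in U$ the knapsack constraint gives $y(S)\le k(b_j,S)$, so the convex set $K_{\kappa_j}$ contains both $y$ and $y^0$. By concavity of $E$,

$$\gamma(a_j,\kappa_j)\ \ge\ E\big(\theta_jy+(1-\theta_j)y^0,\ \theta_j\delta\big)\ \ge\ \theta_jE(y,\delta).$$

Summing over $U$ proves the claim, because the $\theta_j$ add up to one.

Suppose $U=\emptyset$. Let $D=\{i\in S : y_i=0\}$ and $t=a(D)$, so that $E(y,0)=\rho(D)-\big(f(A)-f(A-t)\big)$. This is zero if $t=0$. Otherwise concavity of $f$ gives $\rho_i\le\frac{a_i}{t}\big(f(A)-f(A-t)\big)$ for $i\in D$, and summing over $D$ gives $E(y,0)\le0$. □

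*Example 2.* Inequality (3) can be strictly tighter than (4). We take the data of [9, Example 7] and change only $b_5$. Thus $f(t)=-e^{-t}$, $B=1$, $S=\{1,2,3,4\}$, and

$$a=(0.3008,\,0.3621,\,0.4233,\,0.6395,\,0.1164,\,0.0448),$$
$$b=(0.3023,\,0.1892,\,0.3884,\,0.1047,\,0.01,\,0.6699).$$

Here $k(b_5,S)=4$, $k(b_6,S)=2$ and $k_2=3$. The coefficient of $x_6$ is $\gamma(a_6,4)\approx0.0238$ in (4) and $\gamma(a_6,3)\approx0.0169$ in (3). The other coefficients agree.

### 2.2 Computing the coefficients

In this subsection $f$ is strictly concave and differentiable, as in [9], so $f'$ is strictly decreasing. If $S=\emptyset$, then $\gamma(\delta,k)=f(\delta)-f(0)$. We therefore assume that $S=\{1,\dots,l\}$ with $l\ge1$ and $a_1\ge\dots\ge a_l$, and we fix an integer $0\le k\le l$.

Append $k$ dummy items $l+1,\dots,l+k$. Write $\alpha_i=a_i$ for $i\le l$, and set $\alpha_i=\rho_i=0$ for the dummies. The dummies can absorb the slack in the cardinality constraint. Hence, without changing the values of $\alpha'y$ and $\rho'y$ that occur, we may replace $K_k$ by

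$$K=\Big\{y\in[0,1]^{l+k} : \sum_i y_i=k\Big\}.$$

For $0\le p\le l$, define the *window* $W_p=\{p+1,\dots,p+k\}$, with totals $A_p=\alpha(W_p)$ and $R_p=\rho(W_p)$. Then $A_0\ge\dots\ge A_l=0$, and $\alpha'y\in[0,A_0]$ for all $y\in K$.

Let $z_i=A-\alpha_i$. These numbers are nondecreasing in $i$, and $\rho_i=f(A)-f(z_i)$. For $1\le p\le l$, let $\sigma_p$ be the slope of the chord of $f$ over $[z_p,z_{p+k}]$, or $f'(z_p)$ if the endpoints coincide. Thus

$$\rho_p-\rho_{p+k}=\sigma_p(\alpha_p-\alpha_{p+k}).\tag{5}$$

By the mean value theorem, $m_p=(f')^{-1}(\sigma_p)$ exists. Neither endpoint of the chord moves left as $p$ grows. By concavity $\sigma_p$ is therefore nonincreasing in $p$, and $m_p$ is nondecreasing.

The next lemma shows that, for a given value of $\alpha'y$, it is best to mix two adjacent windows.

**Lemma 3.** *If $1\le p\le l$ and $A_p\le t\le A_{p-1}$, then*

$$\min\{\rho'y : y\in K,\ \alpha'y=t\}=R_p+\sigma_p(t-A_p).$$

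*Proof.* Let $y^*$ be a convex combination of the indicator vectors of $W_p$ and $W_{p-1}$ with $\alpha'y^*=t$. By (5), $\rho'y^*=R_p+\sigma_p(t-A_p)$. Put

$$h_i=\rho_i-\rho_p-\sigma_p(\alpha_i-\alpha_p)=\big[f(z_p)+\sigma_p(z_i-z_p)\big]-f(z_i).$$

The bracket is the value at $z_i$ of the line carrying the chord, or of the tangent if the endpoints coincide. So $h_p=h_{p+k}=0$. By concavity, $h_i\le0$ for $p<i<p+k$, where $y_i^*=1$, and $h_i\ge0$ for $i<p$ and $i>p+k$, where $y_i^*=0$.

Consequently $h_i(y_i-y_i^*)\ge0$ for every $i$ and every $y\in K$. If also $\alpha'y=t$, then $y-y^*$ is orthogonal to $\mathbf 1$ and to $\alpha$. Hence $\rho'(y-y^*)=h'(y-y^*)\ge0$. □

**Proposition 4.** *Let $f$ be strictly concave and differentiable, and let $\delta\in\mathbb R$. Let $p$ be the least index in $\{1,\dots,l\}$ with $m_p\ge A_p+\delta$, or $p=l$ if there is none. Let $u^*$ be the point of $[A_p+\delta,\,A_{p-1}+\delta]$ nearest to $m_p$. Then*

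$$\gamma(\delta,k)=f(u^*)-f(A)+\rho(S)-R_p-\sigma_p(u^*-\delta-A_p).\tag{6}$$

*Proof.* The quantity $u=\alpha'y+\delta$ ranges over the intervals $I_q=[A_q+\delta,\,A_{q-1}+\delta]$, $1\le q\le l$, which are placed end to end from right to left. By Lemma 3, the largest objective value in (2) for a given $u\in I_q$ is

$$\varphi(u)=f(u)-f(A)+\rho(S)-R_q-\sigma_q(u-\delta-A_q).$$

This expression has derivative $f'(u)-f'(m_q)$, so it increases to the left of $m_q$ and decreases to the right.

If $q<p$, then $m_q<A_q+\delta$, so $\varphi$ is nonincreasing on $I_q$. If $q>p$, then $m_q\ge m_p\ge A_p+\delta\ge A_{q-1}+\delta$, so $\varphi$ is nondecreasing on $I_q$. Thus $\varphi$ attains its maximum on $I_p$, and there it is largest at $u^*$. □

For the weights of Example 2 with $k=3$ and $0\le\delta\le0.16$, we find $p=1$, $\sigma_1\approx0.2863$ and $u^*=m_1\approx1.2508$. Formula (6) becomes $\gamma(\delta,3)\approx0.0041+0.2863\,\delta$. At $\delta=a_5$ and $\delta=a_6$ this gives $0.0374$ and $0.0169$, the values reported in [9].

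To measure running time, we count arithmetic operations, comparisons, and evaluations of $f$, $f'$ and $(f')^{-1}$. Access to $(f')^{-1}$ is also required in [9, Algorithm 2].

**Corollary 5.** *Let $f$ be strictly concave and differentiable, and let $n\ge2$. For any $S\subseteq N$, inequalities (3) and (4) can be computed in $O(n\log n)$ operations.*

*Proof.* The case $S=\emptyset$ is immediate. Otherwise, sort $(a_i)_{i\in S}$ in nonincreasing order and store the prefix sums of $a$ and $\rho$ in that order. For any $p$ and $k$, each of $A_p$, $R_p$, $\sigma_p$ and $m_p$ then costs $O(1)$ operations. Since $m_p-A_p$ is nondecreasing in $p$, bisection finds the index in Proposition 4. So one value of $\gamma$ costs $O(\log n)$ operations.

Bisection on $k$ now finds $k_2$ in $O(\log^2n)$ operations. After sorting $(b_i)_{i\in S}$ in nondecreasing order and storing its prefix sums, bisection finds each $k(b_j,S)$ in $O(\log n)$ operations. Finally, each inequality needs at most $n$ values of $\gamma$. □

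## 3 Conclusion

The inequalities of Yu and Ahmed are valid for every concave $f$ because each selected item outside $S$ has a coefficient at least its proportional share of $E(y,\delta)$. One convex combination shows this. For strictly concave, differentiable $f$, the coefficients are attained by mixing two adjacent windows of the sorted weights, which gives formula (6) and the $O(n\log n)$ bound. We have not tested the effect of the faster computation, or of the individual bounds $\kappa_j$, within branch-and-cut.
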